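\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\ELAS}{\ensuremath{\mathbf{ELAS}}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\st}{{}^{*}}

\title{How Much \emph{De Re} Knowledge Is Decidable?\\
A Dichotomy for Epistemic Logic with Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wang and Seligman's epistemic logic with assignments, agents have non-rigid names and assignments take the place of quantifiers. The full logic is known to be undecidable over S5 models. We classify the fragments obtained by limiting the number of variables that pass into a modality. In a formula in negation normal form, count only variables that are bound inside a box and differ from the index of the modality. If at most $p$ of them pass into each box and at most $q$ into each diamond, then satisfiability over constant domain S5 models is decidable exactly when $p\le1$ or $q=0$. The same dichotomy holds over finite models, although the two problems differ already for $p=q=1$. With quantifiers in place of assignments, finite satisfiability is undecidable even when $p=q=1$.
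\end{abstract}

\section{Introduction}

An author opens an unsigned report on her paper. She cannot tell who the referee is, and the journal has not told her which editor handled the submission. Still, she knows a good deal about these two people. Whoever the referee is, the editor knows who he is, and the referee is aware of that. She may even know the editors' habits so well that learning who the editor is would tell her who the referee is.

The logic \ELAS\ of Wang and Seligman \cite{WS}, a small fragment of Kooi's dynamic term-modal logic \cite{Kooi}, was designed for such situations. Its names may denote different agents at different worlds, its knowledge operators $\K_t$ are indexed by terms, and an assignment $[x:=t]$ stores the present value of $t$ in a variable. With names $a,e,r$ for the author, the editor and the referee, the story reads as follows:
\begin{enumerate}[(i)]
\item $\K_a[x:=r]\K_e(x\approx r)$: she knows that the editor knows who the referee is.
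\item $\K_a[x:=r][y:=e]\K_x\K_y(x\approx r)$: she knows that the referee knows, of the editor, that this person has identified him.
\item $[z:=a]\K_z[x:=e][y:=r]\K_z(e\approx x\to r\approx y)$: given what she knows, the editor determines the referee.
\end{enumerate}

One reason to prefer assignments to quantifiers was the hope of decidability. Thalmann \cite{Thalmann} expected this exchange to yield decidable term-modal logics. Wang and Seligman axiomatised \ELAS\ over S5 models and conjectured that it is decidable. The conjecture was refuted by Wang, Wei and Seligman \cite{WWS}, in line with Fitting's result on S5 with predicate abstraction \cite{Fitting}. The question that remains is how much \emph{de re} knowledge we can keep without losing decidability.

The closest positive results do not answer it. Artale, Hampson, Kontchakov, Mazzullo and Wolter \cite{Artale} prove decidability for monodic fragments of multi-agent S5 with equality and non-rigid constants. There the knowers form a fixed list outside the domain, and a modal subformula has at most one free variable, which excludes (ii). Padmanabha and Ramanujam \cite{PR} decide two-variable term-modal logic, but without names, equality or the S5 conditions.

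In this paper we measure a modality by its \emph{width}: the number of variables, other than its index, that are free in it and are bound inside a box. Let $\ELAS(p,q)$ consist of the formulas whose negation normal form has boxes of width at most $p$ and diamonds of width at most $q$. Equality, the number of names, the arities of predicates and the modal depth are unrestricted. Formulas (i) and (ii) are in $\ELAS(1,0)$, while (iii) has a box of width two.

\begin{theorem}[Dichotomy]\label{th.main}
For $p,q\in\Nat\cup\{\infty\}$ the following are equivalent:
\begin{enumerate}[(1)]
\item Satisfiability of $\ELAS(p,q)$ over constant domain S5 models is decidable.
\item Satisfiability of $\ELAS(p,q)$ over finite constant domain S5 models is decidable.
\item $p\le1$ or $q=0$.
\end{enumerate}
\end{theorem}

So this family has exactly two maximal decidable members, $\ELAS(1,\infty)$ and $\ELAS(\infty,0)$, and one minimal undecidable member, $\ELAS(2,1)$. Problem (2) is the relevant one when the population is finite but of unknown size. It is also the harder one to solve, and it is where the choice of assignments over quantifiers is decisive.

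\begin{theorem}\label{th.quant}
If assignments are replaced by quantifiers over agents, then satisfiability over finite constant domain S5 models is undecidable. This holds already for formulas with equality, one name and two variables in which every modality has at most one free variable besides its index.
\end{theorem}

Most of the work concerns $\ELAS(1,\infty)$, which lacks the finite model property. We regard a world as a graph on the agents, in which the degrees permitted at an agent depend on the graphs permitted at the worlds that agent considers possible. Graphs with linear constraints on degrees are familiar from two-variable logics with arithmetic. Benedikt, Lu and Tan \cite{BLT} show that their spectra need not be semilinear, and Benedikt, Lu, Perry and Tan \cite{BLPT} have recently obtained decidability with both local and global linear constraints. In our setting the spectrum at one modal depth becomes the degree constraint at the next, so the constraints themselves cannot be assumed semilinear. Our main technical result, Lemma~\ref{lem.graph}, provides a notion of approximation that survives any number of these rounds. We obtain no complexity bound for $\ELAS(1,\infty)$.

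After the preliminaries, we prove the negative results (Section~\ref{sec.und}), pass from formulas to graphs (Section~\ref{sec.red}), and treat arbitrary and finite models (Sections~\ref{sec.inf} and~\ref{sec.fin}).

\section{Preliminaries}

We recall the language and semantics from \cite{WS}.

\begin{defn}[Language]
A term $t$ is a variable or a name. The formulas of \ELAS\ are given by
\[\phi::=t\approx t\mid P\bar t\mid\neg\phi\mid\phi\land\phi\mid\K_t\phi\mid[x:=t]\phi,\]
where $P$ is a predicate of any arity $n\ge0$. We write $\hK_t$ for $\neg\K_t\neg$. In $[x:=t]\phi$ the variable $x$ is bound in $\phi$.
\end{defn}

\begin{defn}[Models]
A \emph{model} $\M$ consists of non-empty sets $W$ of worlds and $I$ of agents, an equivalence relation $\sim_i$ on $W$ for each $i\in I$, and for each world a first-order structure on $I$ interpreting the names and predicates. Given a valuation $\sigma$ of the variables in $I$, let $\sigma_w(t)$ be the value of $t$ at $w$. Atoms are evaluated in the structure at $w$, the Boolean clauses are as usual, and
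\[\begin{array}{lcl}
\M,w,\sigma\vDash\K_t\phi&\Leftrightarrow&\M,v,\sigma\vDash\phi\text{ for all }v\sim_{\sigma_w(t)}w,\\
\M,w,\sigma\vDash[x:=t]\phi&\Leftrightarrow&\M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi.
\end{array}\]
The classes of $\sim_i$ are called \emph{$i$-classes}. A model is \emph{finite} if $W$ and $I$ are finite.
\end{defn}

Only the finiteness of $I$ matters here, since the usual filtration then makes $W$ finite.

Assignments commute with negation. We therefore take formulas to be built from literals by $\land$, $\lor$, assignments, \emph{boxes} $\K_t\psi$ and \emph{diamonds} $\hK_t\psi$. We call $t$ the \emph{index} and $\psi$ the \emph{body}. We also assume that distinct assignments bind distinct variables, none of which is free in the whole formula. Displayed formulas are understood to be converted into this form.

\begin{defn}[Width]
A variable of $\phi$ is \emph{local} if it is bound by an assignment in the scope of a box. The \emph{width} of a box or diamond in $\phi$ is the number of local variables, other than its index, that are free in its body. $\ELAS(p,q)$ is the set of formulas whose boxes have width at most $p$ and whose diamonds have width at most $q$.
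\end{defn}

For questions of validity, the roles of boxes and diamonds are exchanged. The variables that we did not count can be removed.

\begin{lemma}\label{lem.closed}
Let $p\ge1$. From $\phi\in\ELAS(p,q)$ we can compute a closed formula $\phi'$, containing a name, in which each box has at most $p$ and each diamond at most $q$ free variables besides its index, and which is (finitely) satisfiable iff $\phi$ is.
\end{lemma}
\begin{proof}
First replace each $[x:=t]\psi$ that lies outside all boxes by $x\approx t\land\psi$. Existentially quantifying the variables thus freed gives a formula equivalent to $\phi$, since each $\exists x$ can be moved inwards through $\land$, $\lor$ and diamonds to the place of its assignment. Now all non-local variables are free.

Next replace each free variable $z$ by a fresh name $c_z$, and conjoin to every box or diamond with index $t$ the formula $\bigwedge_z[y_z:=c_z]\K_t(y_z\approx c_z)$, with fresh variables $y_z$. A model of the old formula becomes a model of the new one if we let $c_z$ denote $\sigma(z)$ everywhere. Conversely, suppose that the translation of a subformula holds at $w,\sigma$ and that each $c_z$ denotes $\sigma(z)$ at $w$. Then the subformula holds at $w,\sigma$. This follows by induction, because the added conjuncts pass the hypothesis on the $c_z$ to the accessible worlds. Finally, conjoin $a\approx a$ for some name $a$.
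\end{proof}

Several of our models have the following form. Take a rooted tree in which every node except the root has an \emph{owner} in $I$. For each node $w$ not owned by $i$, let $w$ and its children owned by $i$ form an $i$-class. For each $i$ these sets partition the nodes. We call a model on such a frame a \emph{tree model}. This already settles one of the two decidable cases.

\begin{proposition}\label{prop.zero}
Every satisfiable formula of $\ELAS(\infty,0)$ has a finite model of computably bounded size. Hence its satisfiability and finite satisfiability problems coincide and are decidable.
\end{proposition}
\begin{proof}
Let $\phi$ be the output of Lemma~\ref{lem.closed}, with $m$ diamonds and modal depth $d$, and let $\phi$ hold at $\M,w$. We build a tree model on the same agents, with a map $f$ into $\M$ that sends the root to $w$. Each node $v$ carries the structure of $f(v)$. Consider a node $v$, an agent $i$ that does not own it, and a diamond $\hK_t\psi$ of $\phi$. The only possible free variable of $\psi$ is $t$, and we give it the value $i$. If $\psi$ holds somewhere in the $i$-class of $f(v)$, we give $v$ one child owned by $i$ and map it to such a world.

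The map $f$ sends $i$-classes into $i$-classes, and each $i$-class contains the witnesses it needs. By induction, a subformula true at $f(v),\sigma$ is true at $v,\sigma$. So $\phi$ holds at the root. All classes have at most $m+1$ members, so the recursive evaluation of $\phi$ visits at most $|\phi|(m+1)^d$ worlds. Keep only those worlds and the agents denoted at them by names in $\phi$. This does not change the evaluation.
\end{proof}

There is no such bound for the other decidable case. For a nullary predicate $Q$ and a fixed name $a$, put
\[F_Q(x,y):=\hK_xQ\land\K_x(Q\to a\approx y).\]
At every world, $F_Q$ defines the graph of a partial function $x\mapsto y$.

\begin{proposition}\label{prop.inf}
$\ELAS(1,1)$ contains a satisfiable formula with no finite model.
\end{proposition}
\begin{proof}
Let $P$ be nullary and $u$ a free variable. Consider
\begin{multline*}
P\land\hK_u(a\approx u)\land{}\\
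\K_u[x:=a]\K_u\Big(P\to\hK_x[y:=a]\K_x\big(P\to y\not\approx u\land\hK_u(a\approx y)\land F_Q(y,x)\big)\Big).
\end{multline*}
Suppose this holds at $w$, and let $S$ be the set of values of $a$ in the $u$-class of $w$. Then $u\in S$, and every element of $S$ is the image of an element of $S\setminus\{u\}$ under the partial function $F_Q$ at $w$. So $S$ is infinite.

For a model, take a tree model with $I=\Nat$ and $u=0$. Let $P$ hold only at the root, where $a$ denotes $0$. For each $n\ge1$ the root has a child owned by $0$ where $a$ denotes $n$, and two children owned by $n$ where $a$ denotes $n+1$ and $n-1$ respectively. Let $Q$ hold exactly at the children of the last sort.
\end{proof}

\section{Undecidability}\label{sec.und}

A tile system is a finite set of tiles with horizontal and vertical compatibility relations $\mathrm{Hor}$ and $\mathrm{Ver}$. It is undecidable whether a tile system tiles $\Nat^2$ \cite{Berger}, and whether it tiles some finite torus \cite{GK}. The following encoding by dependencies between names is similar in spirit to the undecidability proofs for local dependence logics in \cite{GP}.

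\begin{proposition}\label{prop.und}
Satisfiability and finite satisfiability of $\ELAS(2,1)$ are undecidable.
\end{proposition}
\begin{proof}
Write $\K$ for $\K_u$, where $u$ is a free variable. For names $n_1,n_2,n_3$ put
\[\chi(n_1,n_2,n_3):=\K[x:=n_1][y:=n_2]\K(a\approx x\to n_3\approx y).\]
Take a nullary predicate for each tile, and let $\pi_\tau$ say that the predicate of $\tau$ is the only true one. Form the conjunction of
\begin{gather*}
\K[x:=b]\hK(a\approx x),\qquad\K[x:=c]\hK(a\approx x),\\
\chi(a,b,b),\qquad\chi(a,c,c),\qquad\chi(b,d,c),\qquad\chi(c,d,b),
\end{gather*}
and
\begin{multline*}
\K\bigvee_\tau\Big([x:=a]\K(a\approx x\to\pi_\tau)\land[x:=b]\K\big(a\approx x\to\textstyle\bigvee_{\mathrm{Hor}(\tau,\tau')}\pi_{\tau'}\big)\\
\land[x:=c]\K\big(a\approx x\to\textstyle\bigvee_{\mathrm{Ver}(\tau,\tau')}\pi_{\tau'}\big)\Big).
\end{multline*}
A tiling of $\Nat^2$ or of a torus gives a model: the cells serve as both worlds and agents, all relations are universal, and $a,b,c,d$ denote the present cell and its right, upper and upper right neighbours.

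Conversely, in a model let $S$ be the set of values of $a$ in the $u$-class. The first four conjuncts give functions $f,g:S\to S$ that send the value of $a$ at any world of the class to the values of $b$ and $c$ there. By the next two, both $gf$ and $fg$ send it to the value of $d$. The last conjunct assigns a tile to each element of $S$ so that $(m,n)\mapsto f^mg^n(s)$ induces a tiling for every $s\in S$. If $S$ is finite, choose $k\ge1$ with $f^k$ and $g^k$ idempotent and start from $f^kg^k(s)$. The tiling then has period $k$ in both directions.
\end{proof}

For quantifiers we use Diophantine equations, which were used in \cite{KSW} for fusions of one-variable modal logics.

\begin{proof}[Proof of Theorem~\ref{th.quant}]
Solvability in $\Nat$ of finite systems of equations $n_i=1$, $n_i+n_j=n_k$ with $i\ne j$, and $n_in_j=n_k$ is undecidable \cite{Mat}. We represent $n_i$ by the size of a unary predicate $A_i$ at the initial world, and we require the $A_i$ to be disjoint there. For formulas $\alpha,\beta$ in one free variable put
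\[\alpha\preceq\beta:=\forall y\big(\alpha(y)\to\exists x(\beta(x)\land F_Q(x,y))\big),\]
with a fresh $Q$ at every use, and let $\alpha\equiv\beta$ be $(\alpha\preceq\beta)\land(\beta\preceq\alpha)$. This implies that $\alpha$ and $\beta$ define sets of equal size.

Express $n_i=1$ by $\exists x\forall y(A_iy\leftrightarrow x\approx y)$, and $n_i+n_j=n_k$ by $(A_i\lor A_j)\equiv A_k$. For $n_in_j=n_k$ take a fresh binary $S$, a fresh $Q$, and the formulas
\begin{gather*}
\forall x\forall y\big(Sxy\to A_ix\land A_ky\land F_Q(y,x)\land\K_xSxy\big),\qquad\forall y(A_ky\to\exists x\,Sxy),\\
\forall x\forall y(A_jy\to\K_xA_jy),\qquad\forall x\big(A_ix\to\hK_x(x\approx a\land(\alpha\equiv\beta))\big),
\end{gather*}
where $\alpha(y)$ is $\exists x(x\approx a\land\K_xSxy)$ and $\beta(y)$ is $\exists x(x\approx a\land\K_xA_jy)$. By the first line, $A_k$ is the disjoint union of the sets $S(x,\cdot)$ for $x\in A_i$. At the world provided for $x$ by the last formula, $\alpha$ and $\beta$ define the sets $S(x,\cdot)$ and $A_j$ of the initial world. So a finite model yields a solution.

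Given a solution, interpret the $A_i$ and the predicates $S$ accordingly on a finite non-empty set, in the same way at all worlds. We build a tree model. For each product equation and each $x\in A_i$, give the root a child owned by $x$ where $a$ denotes $x$. Each $F_Q$ now has to define a prescribed partial function $f$, either at the root or at each child created for one equation. For such a node $v$ and each $x$ in the domain of $f$, add to the $x$-class of $v$ a world where $a$ denotes $f(x)$. Let $Q$ hold exactly at the worlds added for it. Two different nodes using the same $Q$ never share a class, so $F_Q$ defines the intended functions. This is a finite model of the formulas.
\end{proof}

\section{From formulas to graphs}\label{sec.red}

It remains to treat $\ELAS(1,\infty)$. By Lemma~\ref{lem.closed} we may fix a closed formula $\phi$, containing a name, in which every box has at most one free variable besides its index. Let $d$ be its modal depth. The argument runs as follows:
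\begin{itemize}
\item Record the modal subformulas by new predicates, so that a world becomes a first-order structure.
\item Show that whether an agent's class can be completed depends only on a vector of counts and a finite set of demands.
\item Describe the acceptable vectors by an operation $\Gr$ defined through graphs.
\item Show that $\Gr$ preserves recursive enumerability for countable graphs, and preserves approximability by semilinear sets for finite graphs.
\end{itemize}
This section has two readings. In the \emph{finite reading}, all structures and graphs are finite and vectors have entries in $\Nat$. In the \emph{countable reading}, they are at most countable and entries lie in $\Nat\cup\{\infty\}$, with $0\cdot\infty=0$ and $\infty-n=\infty$ for $n\in\Nat$.

Let $\alpha$ be a box or diamond in $\phi$, with index $t$, body $\psi$, and free variables $\bar y$ other than $t$. We introduce a predicate $A_\alpha$, called an \emph{attitude}, whose \emph{rank} is the modal depth of $\alpha$. Define a translation into quantifier-free first-order formulas that fixes literals, commutes with $\land$ and $\lor$, and satisfies
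\[\alpha^\dagger=A_\alpha(t,\bar y),\qquad([x:=t']\chi)^\dagger=\chi^\dagger[t'/x].\]
Write $\theta_{A_\alpha}(x,\bar y)$ for $\psi^\dagger$, where $x$ is $t$ if $t$ is a variable and is a fresh variable otherwise. This formula contains only attitudes of smaller rank. If $\alpha$ is a box and $\bar y$ is empty, we add a dummy second argument and put $\alpha^\dagger=A_\alpha(t,t)$. Thus all \emph{box attitudes} $B$ are binary, while \emph{diamond attitudes} $D$ have arbitrary arity.

An interpretation of the attitudes in a model is \emph{sound} if, at every world $w$,
\begin{itemize}
\item $B(i,j)$ implies that $\theta_B(i,j)$ holds throughout the $i$-class of $w$, and
\item $D(i,\bar j)$ implies that $\theta_D(i,\bar j)$ holds somewhere in the $i$-class of $w$.
\end{itemize}
It is \emph{exact} if the converses hold too. Every model has an exact interpretation, defined by induction on rank. By induction on subformulas, $\psi^\dagger$ implies $\psi$ under a sound interpretation, and is equivalent to $\psi$ under an exact one.

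\begin{defn}[States, profiles and demands]
A \emph{state} is a structure for the names and predicates of $\phi$ and the attitudes that satisfies $\forall x\forall y(B(x,y)\to\theta_B(x,y))$ for all box attitudes $B$. In a state:
\begin{itemize}
\item The \emph{colour} $\col(i,j)$ is the set of box attitudes true of $(i,j)$, together with the symbol $\approx$ if $i=j$.
\item The \emph{profile} of $i$ is the vector that gives, for each non-empty colour, the number of $j$ for which $(i,j)$ has that colour.
\item The \emph{shape} of $(i,j_1,\dots,j_m)$ consists of the colours $\col(i,j_l)$ and the equalities among the $j_l$.
\item The element $i$ has the \emph{demand} $(D,\zeta)$ if $D$ holds of some tuple $(i,\bar j)$ of shape $\zeta$.
\end{itemize}
\end{defn}

There are only finitely many colours and demands.

\begin{defn}[Good elements]
For each set $\Gamma$ of demands we define sets $G_k(\Gamma)$ of vectors by induction on $k$. An element of a state is \emph{$k$-good} if its profile lies in $G_k(\Gamma)$ for some $\Gamma$ containing all its demands.
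\begin{itemize}
\item $G_0(\emptyset)$ contains all vectors, and $G_0(\Gamma)=\emptyset$ for $\Gamma\ne\emptyset$.
\item $s\in G_{k+1}(\Gamma)$ iff every $(D,\zeta)\in\Gamma$ has a \emph{witness}. This is a state with a tuple $(o,\bar j)$ of shape $\zeta$ satisfying $\theta_D$, such that $o$ has profile $s$, all demands of $o$ are in $\Gamma$, and all elements other than $o$ are $k$-good.
\end{itemize}
\end{defn}

An element without demands is $k$-good for every $k$.

\begin{lemma}\label{lem.state}
In the countable (finite) reading, $\phi$ has a (finite) model iff some state satisfies $\phi^\dagger$ and has only $d$-good elements.
\end{lemma}
\begin{proof}
Suppose $\phi$ has a model. By the standard translation \cite{WS} and the L\"owenheim--Skolem theorem we may assume that it is at most countable. Interpret the attitudes exactly. Let $\A_{w,k}$ be the structure at $w$ with the attitudes of rank above $k$ made empty. It is a state by reflexivity. We show that the profile of any $i$ in $\A_{w,k}$ lies in $G_k(\Gamma)$, where $\Gamma$ is its set of demands there. The required state is then $\A_{w,d}$, for a world $w$ satisfying $\phi$.

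For $k=0$ there are no demands. Suppose $D(i,\bar j)$ holds in $\A_{w,k+1}$, and choose $v\sim_iw$ satisfying $\theta_D(i,\bar j)$. Add to $\A_{v,k}$ the attitude facts of rank $k+1$ that hold at $v$ and have first argument $i$. The relevant formulas $\theta$ mention only ranks up to $k$, so the result is a state satisfying $\theta_D(i,\bar j)$. The attitude facts with first argument $i$ are the same at $v$ and $w$. Hence $i$ has the same colours, profile and demands as in $\A_{w,k+1}$. All other elements have the same profiles and demands as in $\A_{v,k}$, so they are $k$-good. This is the required witness.

For the converse, start from the given state. Choose a set $\Gamma$ for each element, choose witnesses for the demands in it, and continue for $d$ rounds. Enlarge all these states by \emph{idle} elements, which occur in no true atom except equality. This changes no existing profile or demand, and idle elements are good with $\Gamma=\emptyset$. In the finite reading only finitely many states were chosen, and we enlarge them to a common size. In the countable reading we add countably infinitely many idle elements to each. In either case, two elements with the same profile now also agree on the count of the empty colour.

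We build a tree model on the domain $I$ of the initial state, which we put at the root. At a node $w$ of depth $d-k$, all agents other than the owner will be $k$-good. Let $k\ge1$, let $i$ be such an agent, and let $\Gamma$ be its chosen set. For each $(D,\zeta)\in\Gamma$ and each $\bar j$ such that $(i,\bar j)$ has shape $\zeta$ at $w$, add a child owned by $i$. It carries a copy of the witness, transported to $I$ by a bijection that sends the distinguished tuple to $(i,\bar j)$ and turns $\col(o,\cdot)$ into the function $\col(i,\cdot)$ of $w$. Such a bijection exists because the shapes agree and all colours have equal counts.

The function $\col(i,\cdot)$ is constant on the resulting $i$-class. Since every node carries a state, the box attitudes are sound. If $D(i,\bar j)$ holds anywhere in the class, then the corresponding demand is in $\Gamma$ and $(i,\bar j)$ has the same shape at $w$. So some child in the class satisfies $\theta_D(i,\bar j)$. At depth $d$, agents other than the owner have singleton classes and no demands. Thus the interpretation is sound, and $\phi$ holds at the root. In the finite reading the tree is finite.
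\end{proof}

We now replace states by graphs. Let $T$ and $E$ be disjoint finite sets, and let $e\mapsto\bar e$ be an involution of $E$.

\begin{defn}[The operation $\Gr$]
An \emph{$E$-graph} on $V$ is a partial function $g$ from pairs of distinct vertices to $E$ such that $g(v,w)=e$ iff $g(w,v)=\bar e$. In this case $\{v,w\}$ is an \emph{$e$-edge}, and also an $\bar e$-edge. The vector $\deg_g(v)$ counts, for each $e$, the vertices $w$ with $g(v,w)=e$. For a set $X$ of vectors indexed by $T\cup E$, put
\[\Gr(X)=\Big\{\sum_{v\in V}s(v)\ \Big|\ s:V\to X,\text{ and some $E$-graph on $V$ has }\deg(v)=s(v)|_E\text{ for all }v\Big\}.\]
We call $s(v)$ the \emph{star} of $v$. Given $R\subseteq V$, the \emph{link} of a vertex $v\notin R$ is the restriction $\pi$ of $g(v,\cdot)$ to $R$, and $u_\pi$ is the vector counting how often $\pi$ takes each value.
\end{defn}

A \emph{basic set} is a set of vectors defined by a Boolean combination of conditions $s_l=0$ and $s_l=1$ on coordinates.

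\begin{proposition}\label{prop.expr}
From $\phi$ we can compute finitely many expressions such that, in the countable (finite) reading, $\phi$ has a (finite) model iff one of them denotes a non-empty set. The expressions are built from basic sets by finite unions, finite intersections, images and preimages under affine maps with coefficients in $\Nat$, and $\Gr$. The operation $\Gr$ is applied only to sets of vectors whose $T$-parts are unit vectors.
\end{proposition}
\begin{proof}
Fix a finite state $C$. Let $T$ be the set of isomorphism types over $C$ of states that extend $C$ by one element. Let $E$ be the set of isomorphism types over $C$ of states that extend $C$ by an ordered pair $(v,w)$ of distinct elements with $\col(v,w)\cup\col(w,v)\ne\emptyset$. The involution exchanges $v$ and $w$. Call a vector \emph{admissible} if its $T$-part is the unit vector of some $\tau$ and its $E$-part is supported on types whose first element has type $\tau$.

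A state $\A\supseteq C$ determines an $E$-graph on $\A\setminus C$ with admissible stars. Conversely, from such a graph we obtain a structure by gluing the prescribed one-element and two-element extensions of $C$ and making all remaining predicate atoms false. Admissibility ensures that the pieces agree where they overlap. Every true fact $B(i,j)$ lies in a piece, and each piece is a substructure and a state. So the result is a state, which we call \emph{sparse}. Passing from $\A$ to its graph and back preserves $C$ and all colours, and creates no new demands. Hence sparse states suffice, both as witnesses and in Lemma~\ref{lem.state}, provided $C$ contains the distinguished tuple.

In a sparse state, the profile of a vertex is an affine function of its star, and the profile of an element of $C$ is an affine function of the sum of all stars. Every true fact $D(i,\bar j)$ lies in a piece, and the piece determines its shape. So the demands of a vertex depend only on which coordinates of its star are non-zero, and those of an element of $C$ only on which coordinates of the sum are non-zero. All these functions are computable from $C$.

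Suppose we have expressions for the sets $G_k(\Gamma)$, as we do for $k=0$. Then we have one for the set $X_{C,k}$ of admissible stars that make a vertex $k$-good. Fix $(D,\zeta)\in\Gamma$. Up to isomorphism there are finitely many states $C$ that consist of the values of the names and a tuple $(o,\bar j)$ of shape $\zeta$ satisfying $\theta_D$. For each of them, take the vectors in $\Gr(X_{C,k})$ that put all demands of $o$ in $\Gamma$ and make the other elements of $C$ $k$-good, and map these vectors to the profile of $o$. The union over $C$, intersected over $(D,\zeta)\in\Gamma$, is $G_{k+1}(\Gamma)$.

Finally, let $C$ range over the states that consist of the values of the names and satisfy the quantifier-free sentence $\phi^\dagger$. For each, take the vectors in $\Gr(X_{C,d})$ that make all elements of $C$ $d$-good. Now apply Lemma~\ref{lem.state}.
\end{proof}

\section{Arbitrary models}\label{sec.inf}

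In this section we use the countable reading. The construction is of a kind familiar from two-variable logic with counting, cf.\ \cite{PH}.

\begin{lemma}\label{lem.re}
If $X$ is recursively enumerable and the $T$-parts of its members are unit vectors, then $\Gr(X)$ is recursively enumerable, uniformly in $X$.
\end{lemma}
\begin{proof}
A \emph{certificate} consists of a finite set $R$ with an $E$-graph and stars $s(r)\in X$, and a finite list of entries $(s,\pi,m)$. In an entry, $s\in X$, $\pi$ is a link to $R$ with $u_\pi\le s|_E$, and $m\in\{1,\infty\}$. The entry stands for $m$ vertices with star $s$ and link $\pi$, and their \emph{residue} is $s|_E-u_\pi$. We require:
\begin{enumerate}[(i)]
\item when these vertices are attached to $R$, each $r\in R$ has degree $s(r)|_E$;
\item if some residue is positive at $e$, then some entry with $m=\infty$ has a residue positive at $\bar e$.
\end{enumerate}
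The \emph{value} of the certificate is the sum of the stars of all its vertices. Certificates can be enumerated, so it is enough to show that their values are exactly the members of $\Gr(X)$.

Given a certificate, go through the pairs $(v,e)$ with $v\notin R$, visiting each pair infinitely often. If $v$ still lacks an $e$-edge, set $g(v,w)=e$ for a vertex $w\notin R\cup\{v\}$ that has no new edge yet and whose residue is positive at $\bar e$. There is one by (ii), since only finitely many edges have been added. In the limit we have an $E$-graph with the required degrees.

Conversely, take a graph with stars in $X$. For each $e$ choose a maximal set $M_e$ of pairwise disjoint $e$-edges, and let $R$ consist of the ends of the edges in the finite sets $M_e$. If the residue of some vertex is positive at $e$, then some $e$-edge avoids $R$, so $M_e$ is infinite. In that case infinitely many vertices have residue positive at $e$, and infinitely many at $\bar e$.

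The \emph{kind} of a vertex outside $R$ is its link together with the $T$-part of its star. There are finitely many kinds. List every vertex of a finite kind with $m=1$. With $m=\infty$, list one vertex of each infinite kind and, for each $e$ occurring in a residue, one vertex of an infinite kind whose residue is positive at $e$. Then (ii) holds. The number of vertices of each kind is unchanged. This gives (i), and it preserves the sum of the stars at the coordinates in $T$ and at those $e$ that occur in no residue. At all other coordinates both sums are $\infty$.
\end{proof}

\begin{proposition}\label{prop.sat}
Satisfiability of $\ELAS(1,\infty)$ is decidable.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem.re}, the expressions in Proposition~\ref{prop.expr} denote recursively enumerable sets, uniformly in $\phi$. So the satisfiable formulas are recursively enumerable. The unsatisfiable ones are recursively enumerable by the completeness theorem of \cite{WS}.
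\end{proof}

\section{Finite models}\label{sec.fin}

From now on we use the finite reading. A \emph{linear set} has the form $b+P\Nat^m$, for a vector $b$ and a matrix $P$ over $\Nat$, and a \emph{semilinear set} is a finite union of linear sets. The semilinear sets are effectively the sets definable in Presburger arithmetic \cite{GS}, and the additive monoid generated by a semilinear set is effectively semilinear.

\begin{remark}
The operation $\Gr$ does not preserve semilinearity (cf.\ \cite{BLT}). Consider graphs with $n$ red, $m$ blue and $k$ green vertices. Require every green vertex to have exactly one red neighbour, and every red vertex to have equally many blue and green neighbours. Such a graph exists iff $k\le nm$.
\end{remark}

However, the inequality $k\le nm$ holds automatically once $k,n,m$ are big and of comparable size. We show that every set arising from our expressions behaves in this way. The notion of filling below is a uniform variant of the overapproximations used by Guttenberg, Czerwi\'nski and Lasota \cite{GCL} for vector addition systems. Searching in parallel for a solution and for a semilinear refutation follows Leroux \cite{Leroux}.

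To avoid nested subsequences, we work in an ultrapower over a non-principal ultrafilter on $\Nat$, and write $\st X$ for the extension of $X$. We use transfer and \emph{countable saturation}: if an internal set is covered by countably many internal sets, then it is covered by finitely many of them \cite{Goldblatt}.

A number in $\st\Nat$ is \emph{large} if it is not in $\Nat$. An internally finite set is large if its cardinality is large, and \emph{small} otherwise. A vector is large if all its coordinates are large. It is \emph{balanced} if, in addition, the ratios of its coordinates are bounded by a standard number. The empty vector counts as large and balanced.

\begin{defn}[Approximation]
Let $X\subseteq\Nat^n$.
\begin{itemize}
\item $X$ \emph{fills} a standard pair $(b,P)$ if $b+P\lambda\in\st X$ for every balanced $\lambda$.
\item A point $x\in\st\Nat^n$ is \emph{near} $X$ if $x=b+P\lambda$ for some large $\lambda$ and some pair $(b,P)$ filled by $X$.
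\item An \emph{approximation} of $X$ is a computable sequence $(X_N)_{N\ge1}$ of semilinear supersets of $X$ such that, for every large $\nu$, every point of $X_\nu$ is near $X$.
\end{itemize}
\end{defn}

For a relation $S$ we write $S[X]$ for $\{y\mid(x,y)\in S\text{ for some }x\in X\}$.

\begin{lemma}\label{lem.near}
Let $S$ be semilinear.
\begin{enumerate}[(1)]
\item If $x$ is near $X$, then $x\ge x_0$ for some standard $x_0\in X$.
\item Let $(\xi,x)\in\st S$ with $\xi$ large. Suppose that $x'\in\st Z$ whenever $(\xi',x')\in\st S$ and $\xi'$ is balanced. Then $x$ is near $Z$.
\item If $x$ is near $X$ and $(x,y)\in\st S$, then $y$ is near $S[X]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $x=b+P\lambda$ as in the definition. We have $b+P(t,\dots,t)\in\st X$ for large $t$, and so by transfer for some standard $t$. This point lies below $x$.

(2) We have $(\xi,x)=c+Q\mu$ for a linear component $c+Q\Nat^m$ of $S$. Absorbing the standard coordinates of $\mu$ into $c$, we may assume that $\mu$ is large. Since $\xi$ is large, every row of $Q$ belonging to $\xi$ is non-zero. So for balanced $\mu'$, the point $c+Q\mu'\in\st S$ has a balanced first part. Thus $Z$ fills the pair formed by the rows of $(c,Q)$ belonging to $x$.

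(3) Write $x=b+P\lambda$ as in the definition. Apply (2), with $\xi=\lambda$, to the semilinear set $\{(\lambda',y')\mid(b+P\lambda',y')\in S\}$.
\end{proof}

\begin{lemma}\label{lem.closure}
Semilinear sets have approximations. From approximations of given sets we can compute approximations of their finite unions, finite intersections, and images under semilinear relations. If $(X_N)$ approximates $X$, then $X$ is empty iff some $X_N$ is empty.
\end{lemma}
\begin{proof}
A semilinear set is approximated by the constant sequence, by Lemma~\ref{lem.near}(2) with $\xi$ empty. Unions, Cartesian products and images are approximated termwise. For products, note that the parts of a balanced vector are balanced. For images, use Lemma~\ref{lem.near}(3). An intersection is the image of a product under $\{((x,x),x)\mid x\in\Nat^n\}$. Finally, if no $X_N$ is empty, then $X_\nu$ is non-empty by transfer, and $X$ is non-empty by Lemma~\ref{lem.near}(1).
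\end{proof}

Call $z\in\Nat^E$ \emph{matched} if $z_e=z_{\bar e}$ for all $e$, and $z_e$ is even whenever $e=\bar e$. The sum of the degrees in an $E$-graph is matched. A standard switching argument gives a partial converse.

\begin{lemma}\label{lem.switch}
Let $V$ be finite and let $\delta:V\to\Nat^E$ satisfy $\sum_e\delta(v)_e\le\Delta$ for all $v$. Suppose that $\sum_v\delta(v)$ is matched and that each of its non-zero coordinates exceeds $4\Delta(\Delta+1)$. Then $\delta$ is the degree function of an $E$-graph on $V$.
\end{lemma}
\begin{proof}
Give $v$ exactly $\delta(v)_e$ half-edges labelled $e$, and pair half-edges labelled $e$ with half-edges labelled $\bar e$. This yields a multigraph. Suppose an edge from $v$ to $w$, labelled $e$, is a loop or is parallel to another edge. The set $U$ consisting of $v$, $w$ and their neighbours has at most $2\Delta+2$ members. So at most $4\Delta(\Delta+1)$ half-edges belong to edges meeting $U$, and some edge from $v'$ to $w'$ labelled $e$ avoids $U$.

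Replace these two edges by edges labelled $e$ from $v$ to $w'$ and from $v'$ to $w$. All degrees are preserved. The new edges are not loops and are not parallel to old edges. They are parallel to each other only if both removed edges were loops. Hence twice the number of loops plus the number of surplus parallel edges decreases, and the process ends with an $E$-graph.
\end{proof}

\begin{lemma}[Graph lemma]\label{lem.graph}
From an approximation of $X\subseteq\Nat^{T\cup E}$ we can compute an approximation of $\Gr(X)$.
\end{lemma}
\begin{proof}
Let $(X_N)$ approximate $X$, and let $L_1,L_2,\dots$ effectively enumerate the linear subsets of $\Nat^{T\cup E}$. The idea is to specify the edges at a bounded set of exceptional vertices, and merely to count the other edges.

\medskip\noindent\emph{The approximation.}
An \emph{$N$-sketch} consists of:
\begin{itemize}
\item a finite set $V$ and a function $s:V\to X_N$;
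\item a set $R\subseteq V$ with $|R|\le N^2+2N|E|$, and an $E$-graph $h$ on $V$ all of whose edges meet $R$;
\item for each $e$, a set $M_e$ of at most $N$ pairwise disjoint $e$-edges of $h$ with both ends in $R$.
\end{itemize}
These data must satisfy the following conditions:
\begin{enumerate}[(a)]
\item $\deg_h(v)\le s(v)|_E$ for all $v$, with equality for $v\in R$, and $\sum_vs(v)|_E$ is matched.
\item For each $j\le N$, if at most $N$ vertices have their star in $L_j$, then they all lie in $R$.
\item If $|M_e|<N$, then $\deg_h(v)_e=s(v)_e$ for all $v$, and every $e$-edge of $h$ meets an edge of $M_e$.
\end{enumerate}
Let $Y_N$ be the set of sums $\sum_vs(v)$ of $N$-sketches.

We have $\Gr(X)\subseteq Y_N$. Indeed, in a given graph choose each $M_e$ maximal subject to $|M_e|\le N$. Let $R$ consist of the ends of these edges and the vertices required by (b), and let $h$ consist of the edges meeting $R$.

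The set $Y_N$ is effectively semilinear. There are finitely many choices for $R$, the graph on $R$, and the sets $M_e$. Fix one, and group the vertices outside $R$ by their link $\pi$ and the set $J=\{j\le N\mid s(v)\in L_j\}$. Condition (c) excludes some links. The stars allowed in a group by $X_N$, $J$, (a) and (c) form a semilinear set $S$. So the size of the group, paired with the sum of its stars, ranges over the monoid generated by $\{1\}\times S$. All remaining requirements are Presburger conditions on these pairs and the stars of $R$.

Now let $\nu$ be large and $x\in Y_\nu$. By transfer, $x$ is the sum of an internal $\nu$-sketch. We must show that $x$ is near $\Gr(X)$.

\medskip\noindent\emph{Step 1: a small set of exceptions.}
Let $R_1\subseteq R$ consist of the ends of the edges in those $M_e$ that are small. Every star lies in $X_\nu$ and is therefore near $X$. For each $v\in V\setminus R_1$ choose a pair $(b,P)$ witnessing this for $s(v)$. There are only countably many pairs. By saturation there are distinct vertices $v_1,\dots,v_m\in V\setminus R_1$, with $m$ standard and with chosen pairs $(b_i,P_i)$, such that the internal sets
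\[U_i=\{v\in V\setminus R_1\mid s(v)=b_i+P_i\lambda\text{ for some vector }\lambda\text{ over }\st\Nat\}\]
cover $V\setminus R_1$.

Choose an internal partition of $V\setminus R_1$ into sets $V_i$ such that $v_i\in V_i\subseteq U_i$, and $V_i$ is large whenever $U_i$ is. To obtain it, take a large $k$ with $(k+1)m\le|U_i|$ for all large $U_i$. Assign the $v_i$ first, then $k$ further vertices to each large $U_i$ in turn, and then the rest. If $V_i$ is small then so is $U_i$. As $R_1$ is small too, (b) gives $V_i\subseteq R$.

Let $R_0$ be the union of $R_1$ and the small $V_i$. It is a small subset of $R$. From now on $i$ ranges over the indices of large $V_i$, and links are links to $R_0$. Let $h_0$ consist of the edges of $h$ that meet $R_0$, and put
\[z=\sum_{v\in V}\big(s(v)|_E-\deg_{h_0}(v)\big).\]
By (a), the vertices of $R_0$ contribute nothing to $z$, and $z$ is matched. If $M_e$ is small, then $z_e=0$ by (c). If $M_e$ is large, then a large number of its edges avoid $R_0$, so $z_e$ is large. Thus every coordinate of $z$ is zero or large.

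\medskip\noindent\emph{Step 2: a linear system.}
For $v\in V_i$ choose $\lambda(v)$ internally with $s(v)=b_i+P_i\lambda(v)$, taking $\lambda(v_i)$ large. Let $\pi$ be the link of $v$. By Lemma~\ref{lem.near}(3), $\lambda(v)$ is near the standard set
\[\Lambda_{i,\pi}=\{\kappa\mid b_i+P_i\kappa\in X\text{ and }(b_i+P_i\kappa)|_E\ge u_\pi\}.\]
By Lemma~\ref{lem.near}(1), $\lambda(v)\ge\kappa$ for some standard $\kappa\in\Lambda_{i,\pi}$. By saturation, finitely many vectors $\kappa$ suffice for all $v$. So we can choose such a $\kappa(v)$ internally, with only finitely many values.

Call $\gamma=(i,\pi,\kappa(v))$ the \emph{kind} of $v$. There are finitely many kinds. For $\gamma=(i,\pi,\kappa)$, let $n_\gamma$ be the number of vertices of that kind, and put $\beta_\gamma=b_i+P_i\kappa\in X$ and $u_\gamma=u_\pi$. Pool what is left over in each $V_i$:
\[\mu_i=\sum_{v\in V_i}\big(\lambda(v)-\kappa(v)\big).\]
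This vector is large, because of the contribution of $v_i$. For $r\in R_0$ write $s(r)=b_r+P_r\lambda_r$, where $\lambda_r$ is large and $X$ fills $(b_r,P_r)$. Let $c_r$ be the degree of $r$ inside $R_0$, and let $c_{r,\gamma}$ be the contribution to the degree of $r$ made by one vertex of kind $\gamma$. Then:
\begin{align}
x&=\sum_r(b_r+P_r\lambda_r)+\sum_\gamma n_\gamma\beta_\gamma+\sum_iP_i\mu_i,\label{eq.sum}\\
(b_r+P_r\lambda_r)|_E&=c_r+\sum_\gamma n_\gamma c_{r,\gamma}\qquad(r\in R_0),\label{eq.hub}\\
z&=\sum_\gamma n_\gamma(\beta_\gamma|_E-u_\gamma)+\sum_i(P_i\mu_i)|_E,\qquad z\text{ is matched}.\label{eq.res}
\end{align}
Treat the standard $n_\gamma$ and the zero coordinates of $z$ as constants. Let $\xi$ list the other $n_\gamma$, the other coordinates of $z$, and all coordinates of the $\lambda_r$ and $\mu_i$. Then $\xi$ is large, and (\ref{eq.sum})--(\ref{eq.res}) define a standard semilinear condition on $(\xi,x)$. By Lemma~\ref{lem.near}(2), it remains to show that $x'\in\st\Gr(X)$ for every solution $(\xi',x')$ with $\xi'$ balanced.

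\medskip\noindent\emph{Step 3: realising a balanced solution.}
We mark the components of such a solution by primes. Keep $R_0$ with its graph, and attach $n'_\gamma$ new vertices with the link of $\gamma$, for each kind $\gamma$. Give $r\in R_0$ the star $b_r+P_r\lambda'_r$. This lies in $\st X$ because $\lambda'_r$ is balanced, and $r$ has the right degree by (\ref{eq.hub}). If there is no large $V_i$, we are done by (\ref{eq.sum}).

Otherwise let $t$ be the least coordinate of $\xi'$, and put $\ell=\lfloor t^{2/3}\rfloor$. For each $i$, choose a kind $\gamma=(i,\pi,\kappa)$ with $n_\gamma$ large. Since $n'_\gamma\ge t$, we can select $\ell$ new vertices of this kind. Split $\mu'_i$ into $\ell$ summands, dividing each coordinate as evenly as possible, and give one summand $\mu$ to each selected vertex. The coordinates of $\mu$ lie between $t^{1/3}-1$ and a standard multiple of $t^{1/3}$. Hence $\kappa+\mu$ is balanced, and we give this vertex the star
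\[\beta_\gamma+P_i\mu=b_i+P_i(\kappa+\mu)\in\st X.\]
Every other new vertex receives the star $\beta_\gamma\in X$ of its own kind. By (\ref{eq.sum}), the stars add up to $x'$.

For a new vertex $v$ of kind $\gamma$, let $\delta(v)$ be the $E$-part of its star minus $u_\gamma$. This is non-negative by the choice of $\kappa$. The coordinate sums of the $\delta(v)$ are bounded by a number $\Delta$ that is at most a standard multiple of $t^{1/3}$. By (\ref{eq.res}), $\sum_v\delta(v)=z'$ is matched, and its non-zero coordinates are at least $t>4\Delta(\Delta+1)$. The transfer of Lemma~\ref{lem.switch} gives an internal $E$-graph on the new vertices with degree function $\delta$. Together with the edges meeting $R_0$, it shows that $x'\in\st\Gr(X)$.
\end{proof}

\begin{proposition}\label{prop.fin}
Finite satisfiability of $\ELAS(1,\infty)$ is decidable.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem.closure} and~\ref{lem.graph}, we can compute an approximation of each of the finitely many sets in Proposition~\ref{prop.expr}. The formula $\phi$ has no finite model iff each of these approximations has an empty term. Emptiness of semilinear sets is decidable, so we can search for such terms. In parallel we search for a finite model of $\phi$. Exactly one of the two searches succeeds.
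\end{proof}

The algorithm handles only semilinear sets and finite models. The ultrapower is needed only to prove that it terminates.

\begin{proof}[Proof of Theorem~\ref{th.main}]
If $q=0$, both problems are decidable by Proposition~\ref{prop.zero}. If $p\le1$, they are decidable by Propositions~\ref{prop.sat} and~\ref{prop.fin}. In all other cases $\ELAS(p,q)$ contains $\ELAS(2,1)$, and Proposition~\ref{prop.und} applies.
\end{proof}

\section{Discussions and future work}

We have determined which bounds on width make \ELAS\ decidable over S5, for arbitrary and for finite populations. When boxes have width one, what an agent knows can be recorded by a colouring of the other agents, and two of its worlds can be fitted together whenever the colours have the same counts. A box of width two lets an agent carry a binary relation from one world to the next, and diamonds of width one then suffice to build a grid.

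The proofs also show why assignments behave better than quantifiers over finite models. With quantifiers we can require that \emph{every} agent of one group knows something about \emph{every} agent of another, and this yields multiplication in the proof of Theorem~\ref{th.quant}. With assignments, the conditions on a state are vacuous for two unnamed agents between whom no box attitude holds. This is what allows Step~3 of the graph lemma to spread the edges thinly.

Some questions remain:
\begin{itemize}
\item What is the complexity of the two satisfiability problems for $\ELAS(1,\infty)$?
\item Is there a natural axiomatisation of the formulas of $\ELAS(1,1)$ valid in finite models? By Proposition~\ref{prop.inf}, the system of \cite{WS} does not derive them all.
\item Which fragments remain decidable when a termed common knowledge operator is added?
\item Does the same dichotomy hold over S4, where a world no longer shares an agent's knowledge with all its successors?
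\end{itemize}

\end{document}
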